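# Unifying a Regular Term Tree with a Tree: NP-Completeness in Dimension Three and Conditionally Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular term tree is a tree-shaped pattern whose variables are replaced independently by trees. Miyahara et al. showed that its unifiability with a tree is decidable in polynomial time if every variable has dimension two, that is, consists of two vertices. Later work proved NP-completeness in dimension four. We close the gap: the problem is NP-complete in dimension three, even without labels.

We also determine the cost of higher dimensions. Let the pattern have $n$ vertices and the tree $N$ vertices. Over fixed label alphabets, we solve the problem for all dimensions in deterministic time $2^{O(n/\log n)}N^{O(1)}$. Under the Exponential Time Hypothesis, the order of this exponent is optimal already in dimension three. We further give a randomized algorithm with running time $2^wN^{O(1)}$, where $w$ is the largest sum of (dimension $-\,2$) over the variables at one vertex. Under the randomized Set Cover Conjecture, the base 2 is optimal when the dimension is unrestricted.

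## 1 Introduction

A system that learns from graph data has to check its hypotheses against examples. In the system KD-FGS of Miyahara, Shoudai, Uchida, Kuboyama, Takahashi and Ueda [12], hypotheses are programs of a Formal Graph System [19], and the basic step of a check is to unify a graph pattern with a graph. Theorem 2 of [12] performs this step in polynomial time for a regular term tree and a tree. Variables of a Formal Graph System may have any dimension, but that theorem covers only dimension two. We ask how far it extends.

The problem is NP-complete in dimension four, and it is solvable in polynomial time when both the dimension and the degree of the tree are bounded [13, 17]. A polynomial-time algorithm for height-constrained variables has appeared recently [11]. To our knowledge, dimension three has remained open since [13].

In this paper we show that dimension three is NP-complete. Hence, unless P = NP, the bound on the dimension in [12] cannot be raised at all. We then give two algorithms for arbitrary dimensions, each with a matching conditional lower bound. The first is exponential only in the parameter $w$, which we call the *excess*. The patterns of [12] are those of excess zero, and the bounded-degree case of [13, 17] reduces to bounded excess. The second algorithm, for fixed alphabets, is subexponential in the size of the pattern and polynomial in the size of the tree.

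Several of our tools come from other problems. A choice between one large resource and two small ones also underlies the hardness of max-min allocation [3]. Determinants were combined with inclusion–exclusion for covering and constrained matching in [4, 9]. For the related problem of unordered tree inclusion, an algorithm with base 2 in the degree of the pattern is known [1]. Gadgets of logarithmic size and the counting of isomorphism types were used by Bodlaender, Nederlof and van der Zanden [7] to obtain exponents of order $N/\log N$ for subgraph problems. Nederlof [15] obtained such bounds in terms of the pattern size for planar graphs. Our second algorithm combines this counting with color-coding [2] and an exchange argument.

Section 2 gives the definitions, and Section 3 proves the lower bounds. Sections 4 and 5 present the two algorithms.

## 2 Term Trees with Variables of Higher Dimension

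Fix finite alphabets of vertex labels and edge labels. A *term graph* $t=(V,E,H)$ is a labeled undirected graph $(V,E)$ together with a collection $H$ of *variables*. A variable $h$ is a list of $d(h)\ge2$ distinct vertices, called its *ports*, and carries a variable label. The number $d(h)$ is its *dimension*. Edges and variables are both called *items*.

We call $t$ a *term tree* if the bipartite incidence graph of its vertices and items is a tree. It is *regular* if its variable labels are pairwise distinct. When all variables have dimension two, these are the notions of [12]. Trees are unordered, and they are unrooted unless a root is specified.

For a regular term tree $t$, a *substitution* $\theta$ gives each variable $h$ a *binding*, which is a tree with a list of $d(h)$ distinct vertices. The tree $t\theta$ is obtained by removing each variable and identifying its ports, in order, with the listed vertices of its binding. Ports keep their labels from $t$. The listed vertices need not be leaves.

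The problem UNIFICATION asks, for a regular term tree $t$ and a tree $T$, whether $t\theta\cong T$ for some $\theta$. Allowing arbitrary graphs as bindings would not change the answer. Indeed, a binding is a subgraph of $t\theta$, and a walk that leaves it through a port can return only through that port. So if $t\theta$ is a tree, every binding is a tree.

Throughout, $n$ and $N$ are the numbers of vertices of $t$ and $T$. We assume $2\le n\le N$, since the other cases are trivial. The problem is in NP: guess the bindings and test isomorphism of trees. The *dimension* $d$ of $t$ is the largest $d(h)$, or 2 if there is no variable. The *excess* of a vertex $u$ and the excess of $t$ are
$$w(u)=\sum_{h\ni u}\bigl(d(h)-2\bigr),\qquad w=\max_{u\in V}w(u).$$

We use two hypotheses. The *Exponential Time Hypothesis* (ETH) says that, for some $\varepsilon>0$, 3-SAT with $\nu$ propositional letters has no deterministic $O(2^{\varepsilon\nu})$-time algorithm. It implies that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ [10]. The *Set Cover Conjecture* [8] says that for every $\varepsilon>0$ there is a $q$ such that Set Cover, with $\nu$ elements and sets of size at most $q$, cannot be solved in time $(2-\varepsilon)^\nu\nu^{O(1)}$. Its randomized form also excludes bounded-error algorithms.

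## 3 Lower Bounds for Unifying a Term Tree and a Tree

In this section we give reductions from satisfiability and from Set Cover. All vertices have the same label, and so do all edges.

We first construct small trees that take the place of labels. For $b\in\{0,1\}^\ell$, take a path $z_0z_1\cdots z_{2\ell+1}$ with root $z_0$, and attach a leaf to $z_{2i-b_i}$ for $i=1,\dots,\ell$. We call this rooted tree a *name*. All names have $s=3\ell+2$ vertices. They are pairwise non-isomorphic, because the depths of the vertices with two children determine $b$. To *hang* a name at a vertex $p$ is to join $p$ by an edge to the root of a fresh copy of the name. Nothing else is attached to the copy, and none of its vertices is a port.

**Lemma 1.** *Suppose that $N>2s$ and that every leaf of $T$ lies in a hung name. Let $\varphi:t\theta\to T$ be an isomorphism. If a name is hung at $p$ in $t$, then the same name is hung at $\varphi(p)$ in $T$.*

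*Proof.* A *limb* of a tree is a component left by deleting one edge, rooted at the end of that edge. Two limbs that share a vertex are nested or together contain all vertices. Every limb of $T$ contains a leaf of $T$, and so meets a hung name. If the limb has $s$ vertices, it must equal that name, since $N>2s$. Finally, a name hung in $t$ is a limb of $t\theta$ with $s$ vertices, and $\varphi$ maps it to an isomorphic limb of $T$. ∎

Let $F$ be a CNF formula with $\nu\ge2$ letters and no empty clause, in which each of the $2\nu$ literals occurs in one or two clauses. It has at most $4\nu$ clauses. Give distinct names to its letters and clauses, with $\ell=O(\log\nu)$.

A *seat* for a clause $C$ is a vertex at which the name of $C$ is hung. The tree $T$ contains the following pieces.

- For each clause $C$ there are $|C|-1$ *free seats* for $C$. Each is the root of its piece.
- For each literal $\lambda$, on a letter $x$, there is a *home*. It contains a path $a_\lambda b_\lambda c_\lambda$ with root $a_\lambda$. The name of $x$ is hung at $b_\lambda$. For each clause $C\ni\lambda$, a new seat for $C$ is joined to $c_\lambda$.

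The term tree $t$ contains the following pieces.

- For each clause $C$ and literal $\lambda\in C$ there is a *token* $p_{\lambda,C}$, a vertex at which the name of $C$ is hung.
- For each letter $x$ there is a *guard*. It consists of an edge $\{a'_x,b'_x\}$, a variable $(b'_x,c'_x)$, and the name of $x$ hung at $b'_x$.

We connect the pieces in two ways.

**Construction A.** In $T$, join a new vertex, the *hub*, to the roots of all pieces. In $t$, add a vertex $u$ and a variable $(u,a'_x)$ for each letter $x$. For each literal $\lambda$, add a variable whose ports are $u$ and the one or two tokens $p_{\lambda,C}$.

**Construction B.** In $T$, add a path with one vertex for each piece, and join that vertex to the root of the piece. In $t$, add a single variable whose ports are all the tokens and all the vertices $a'_x$.

All variables receive distinct variable labels. In both constructions $t$ is a regular term tree, $N=O(\nu\log\nu)$, and $w\le5\nu$. Lemma 1 applies to both.

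**Lemma 2.** *In either construction, $t$ and $T$ are unifiable if and only if $F$ is satisfiable.*

*Proof.* Suppose that $F$ has a satisfying assignment. For each letter $x$, let $\lambda$ be its false literal, and map $a'_x,b'_x,c'_x$ to $a_\lambda,b_\lambda,c_\lambda$. Bind $(b'_x,c'_x)$ to the edge $\{b_\lambda,c_\lambda\}$ together with everything beyond $c_\lambda$.

Map the tokens of each true literal to the corresponding seats in its own home. Map the tokens of false literals to distinct free seats of their clauses. This is possible because a clause $C$ has at most $|C|-1$ false literals. Map each hung name along with the vertex at which it hangs.

The edges of $T$ not yet used form a subtree $S$. It meets the parts already used exactly in the images of the tokens and of the vertices $a'_x$. In Construction B, bind the remaining variable to $S$. In Construction A, split $S$ into branches at the hub, and map $u$ to the hub. Apart from the hub, each branch contains images of ports of at most one variable at $u$. Give the branch to that variable, or to any variable at $u$ if it contains no such image. Each variable at $u$ now has a subtree containing the images of its ports, and we take this as its binding. Then $t\theta\cong T$.

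Conversely, let $\varphi:t\theta\to T$ be an isomorphism. For each letter $x$, Lemma 1 gives $\varphi(b'_x)=b_\lambda$ for one of the two literals $\lambda$ on $x$. Declare this literal false and its complement true.

We claim that no token is mapped to a seat in the home of this false literal. The vertex $\varphi(a'_x)$ is a neighbor of $b_\lambda$ outside the hung name, so it is $a_\lambda$ or $c_\lambda$. In $t\theta$, all tokens and all other guards lie on the $a'_x$ side of the edge $\{a'_x,b'_x\}$. There is another guard, and no name of a letter is hung at or beyond $c_\lambda$. Hence $\varphi(a'_x)=a_\lambda$, and the claim follows.

By Lemma 1, the $|C|$ tokens of a clause $C$ are mapped to distinct seats for $C$. Only $|C|-1$ such seats are free, so some token is mapped into the home of a literal of $C$. By the claim, that literal is true. ∎

**Theorem 1.** *UNIFICATION is NP-complete for unlabeled inputs in each of the following cases.*

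*(a) The dimension of $t$ is at most three, and at most one vertex of $T$ has degree greater than three.*

*(b) The maximum degree of $T$ is three, and only one variable of $t$ has dimension greater than two.*

*Under ETH, neither case can be solved in time $2^{o(N/\log N)}$ or in time $2^{o(w)}N^{O(1)}$.*

*Proof.* Take a 3-CNF formula with $m$ clauses. Following Tovey [18], replace the occurrences of each letter $x$ by new letters $x_1,\dots,x_j$, and add the clauses $\neg x_i\vee x_{i+1}$, with indices modulo $j$. This preserves satisfiability. The result has $\nu\le3m$ letters, and each literal occurs in one or two clauses.

By Lemma 2, Constructions A and B are polynomial-time reductions to (a) and (b), respectively. Both $N/\log N$ and $w$ are $O(m)$, so either running time would solve 3-SAT in time $2^{o(m)}$. ∎

The next reduction preserves the exponent exactly.

**Theorem 2.** *Let $0<\varepsilon<1$. If UNIFICATION with unrestricted dimension can be solved in time $(2-\varepsilon)^wN^{O(1)}$, then Set Cover with $\nu$ elements and $m$ sets can be solved in time $(2-\varepsilon)^\nu(\nu+m)^{O(1)}$, and the Set Cover Conjecture fails. The same implication holds for randomized algorithms.*

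*Proof.* We must decide whether $k$ of the sets $S_1,\dots,S_m$ cover $\{1,\dots,\nu\}$, where $1\le k\le m$. Choose distinct names for the elements, and two further names $*$ and $\dagger$.

The tree $T$ has a hub, at which $\dagger$ is hung, and the hub is joined to vertices $c_1,\dots,c_m$. Hang $*$ at each $c_j$. For each $i\in S_j$, join to $c_j$ a new vertex at which the name of $i$ is hung.

The term tree $t$ has a variable $(u,p_1,\dots,p_\nu)$ and $m-k$ variables $(u,q_1),\dots,(u,q_{m-k})$. Hang $\dagger$ at $u$, the name of $i$ at $p_i$, and $*$ at every $q_j$. The instance has polynomial size, and $w=\nu-1$.

Suppose that $t\theta\cong T$. By Lemma 1, $u$ is mapped to the hub and the vertices $q_j$ are mapped to $m-k$ distinct vertices among $c_1,\dots,c_m$. Since $u$ separates every $p_i$ from every $q_j$, the vertices $p_i$ are mapped into the branches of the other $k$ sets. By Lemma 1 these sets cover all elements.

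Conversely, given a cover by $k$ sets, map $u$ to the hub and each $p_i$ to a vertex with its name in one of the $k$ chosen branches. Map the $q_j$ bijectively to the top vertices of the other $m-k$ branches. Bind the first variable to the union of the chosen branches, and each $(u,q_j)$ to its own branch. In each case include the hub and omit the names already matched. This is a unifier. ∎

## 4 An Algorithm for Term Trees of Small Excess

In this section we extend the bottom-up labeling method of [12]. A label will be a family of sets of vertices of $t$, and a packing problem will take the place of bipartite matching.

Root $t$ at a vertex $r$, and root $T$ at a vertex $\rho$. The *top* of an item $e$ is its vertex nearest to $r$. Its other vertices form a set $P_e$, and these sets partition $V\setminus\{r\}$. Let $P(u)$ be the union of the sets $P_e$ over the items with top $u$. Put $Q(u)=P_h\setminus\{u\}$ if $u\in P_h$ for a variable $h$, and $Q(u)=\emptyset$ otherwise.

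We write $t[u]$ for the term tree consisting of $u$ and everything below it, and define $T[v]$ likewise. An *instance* of $t[u]$ is a rooted tree isomorphic to some $t[u]\theta$ with root $u$.

Let $h$ be a variable and $D\subseteq P_h$. A *$D$-tree* is obtained from a rooted tree, its *trunk*, by identifying distinct vertices of the trunk with the roots of instances of $t[p]$, one for each $p\in D$. Each identified vertex takes the label of its $p$. The $D$-tree is *proper* if the root of the trunk is not among the identified vertices.

For a vertex $c\ne\rho$ of $T$, the *list* $L(c)$ consists of the following sets:

- for each variable $h$, every nonempty $D\subseteq P_h$ such that $T[c]$ is a $D$-tree;
- for each edge $e$, the set $P_e=\{p\}$, provided that $T[c]$ is an instance of $t[p]$ and the edge above $c$ has the label of $e$.

A *packing* of a set $Z$ at $v$ is a partition of $Z$ into nonempty *blocks* $D_1,\dots,D_j$, together with distinct children $c_1,\dots,c_j$ of $v$ such that $D_i\in L(c_i)$. Each block lies within one $P_e$. The empty set always has a packing.

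**Lemma 3.** *(a) $T[v]$ is an instance of $t[u]$ if and only if $u$ and $v$ have the same label, $P(u)$ has a packing at $v$, and, when no variable has top $u$, the vertex $v$ has exactly $|P(u)|$ children.*

*(b) Let $D\subseteq P_h$ for a variable $h$. Then $T[v]$ is a $D$-tree if and only if $D$ has a packing at $v$, or there is a $u\in D$ with the label of $v$ such that $P(u)\cup(D\setminus\{u\})$ has a packing at $v$.*

*Proof.* A rooted tree is a proper $D$-tree exactly when $D$ can be partitioned into sets $D_i$ such that the subtrees at distinct children of the root are $D_i$-trees. For one direction, delete the root of the trunk. For the other, form a trunk from the root, the trunks of these subtrees, and the whole of every other subtree.

An instance of $t[u]$ is obtained by gluing, at a root labeled like $u$, one rooted tree for each item with top $u$. For an edge $\{u,p\}$, this tree is the edge followed by an instance of $t[p]$. For a variable $h$, it is a proper $P_h$-tree. Since $t$ is regular, these trees can be chosen independently. Children not used by a packing can be added to the trunk of any variable with top $u$. If there is no such variable, no child may be unused. This proves (a).

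In (b), the first alternative describes the proper $D$-trees. Any other $D$-tree is obtained, for some $u\in D$, by gluing an instance of $t[u]$ and a proper $(D\setminus\{u\})$-tree at their roots. This gives a packing of $P(u)\cup(D\setminus\{u\})$. Conversely, such a packing splits into packings of $P(u)$ and of $D\setminus\{u\}$. By (a), $v$ and the subtrees used by the first form an instance of $t[u]$. The vertex $v$ and all the remaining subtrees form a proper $(D\setminus\{u\})$-tree. ∎

It therefore suffices to decide, at each $v$, which of the following sets have packings:

- **(T1)** $P(u)\cup B$, for $u\in V$ and $B\subseteq Q(u)$;
- **(T2)** $D$, for a variable $h$ and $D\subseteq P_h$.

The resulting procedure is shown in Fig. 1.

```
procedure Unify(regular term tree t, tree T);
begin
    root t at any vertex r;
    foreach vertex ρ of T do begin
        root T at ρ;
        foreach vertex v of T, children before parents, do begin
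            perform the tests (T1) and (T2) at v;
            if v ≠ ρ then compute L(v) by Lemma 3
        end;
        if the condition of Lemma 3(a) holds for r and ρ then accept
    end;
    reject
end.
```

**Fig. 1.** Unify: the reduction of UNIFICATION to packing tests.

We group the tests into *tasks*. A task $(R,W)$ consists of disjoint sets such that $R$ has at most one element in each $P_e$. It asks for all $B\subseteq W$ such that $R\cup B$ has a packing at $v$.

For (T1), let $R$ contain one element of $P_e$ for each item $e$ with top $u$, and put $W=(P(u)\setminus R)\cup Q(u)$. Each variable $h\ni u$ contributes $d(h)-2$ elements to $W$, whether or not $u$ is its top. Hence $|W|=w(u)$. For (T2), put $R=\emptyset$ and $W=P_h$, so that $|W|\le w+1$.

The set $R$ may be large. We let a determinant handle it, and use exponential time only for $W$. Suppose that $v$ has $\delta$ children. If $\delta<|R|$ there is no packing, since the elements of $R$ lie in different blocks. Otherwise order $R\cup W$ with $R$ first, and define a square matrix $A$ of order $\delta+|W|$ as follows.

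There is a column for each child $c$ of $v$, and a column $p^*$ for each $p\in W$. There is a row for each $p\in R\cup W$, with
$$A_{p,c}=\sum_{\substack{D\in L(c),\ D\subseteq R\cup W\\ \min D=p}}y_{D,c}\prod_{q\in D\cap W}x_q .$$
For $p\in W$ put $A_{p,p^*}=1$. The other entries of these rows are zero. Finally there are $\delta-|R|$ *filler rows*, whose entries are distinct new $y$-indeterminates. For $B\subseteq W$, let $a_B(y)$ be the coefficient of $\prod_{q\in B}x_q$ in $\det A$.

**Lemma 4.** *The polynomial $a_B(y)$ is nonzero if and only if $R\cup B$ has a packing at $v$.*

*Proof.* Expand the determinant and its entries. In each term, a row $p$ either chooses a pair $(D,c)$ with $\min D=p$, or, if $p\in W$, stays idle by choosing $p^*$. The chosen children are distinct, and the filler rows take the remaining columns. The $y$-monomial determines all these choices, so no terms cancel.

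A term contributes to $a_B$ exactly when its sets $D\cap W$ are disjoint and have union $B$. Each $p\in R$ lies in the set chosen by row $p$. It lies in no other chosen set, because a set contains at most one element of $R$, and that element is its minimum. Thus a contributing term gives a packing of $R\cup B$.

Conversely, given a packing, let row $\min D$ choose the block $D$ and its child. The other rows of $R\cup W$ belong to $W$ and can stay idle. Exactly $\delta-|R|$ columns remain for the filler rows. ∎

**Theorem 3.** *UNIFICATION can be solved*

*(a) deterministically in time $(d-1)^wN^{O(1)}$;*

*(b) in time $2^wN^{O(1)}$ by a randomized algorithm that rejects every non-unifiable pair and accepts every unifiable pair with probability at least $1/2$.*

*Proof.* Each list has at most $n2^{w+1}$ members, and Unify performs at most $2N^3$ tasks.

(a) Once the blocks are fixed, finding distinct children for them is a bipartite matching problem. We enumerate the possible systems of blocks.

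For (T1), begin with the singletons of $R$ and insert the elements of $W$ one at a time. An element of $P(u)\setminus R$ opens a new block or joins the block of one of at most $d-2$ other elements of its $P_e$. An element of $Q(u)$ is omitted, opens a new block, or joins the block of one of at most $d-3$ other elements of $Q(u)$. This gives at most $(d-1)^w$ systems. For (T2), the $j$-th element has at most $j+1$ options, which gives at most $d(h)!\le n(d-1)^w$ systems.

(b) In each task, replace the $y$-indeterminates by independent uniform integers from $\{1,\dots,2^{5N+3}\}$. For $X\subseteq W$, let $A_X(z)$ be the matrix obtained by setting $x_q=z$ for $q\in X$ and $x_q=0$ otherwise. Let $f_j(X)$ be the coefficient of $z^j$ in $\det A_X(z)$. Then
$$a_B=\sum_{X\subseteq B}(-1)^{|B\setminus X|}f_{|B|}(X).$$
Indeed, the right side sums the coefficients of the monomials of degree $|B|$ whose support is exactly $B$, and $\prod_{q\in B}x_q$ is the only such monomial.

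For a function on the subsets of $W$, all its sums over subsets, with or without alternating signs, can be computed with $O(|W|2^{|W|})$ additions (see [5]). One such transform for each entry gives all the matrices $A_X(z)$. Each determinant takes polynomial time, since degrees and bit lengths are polynomial. One transform for each $j$ then gives all the $a_B$. We report those $B$ for which $a_B\ne0$.

The conditions of Lemma 3 are monotone in the lists. By Lemma 4 and induction, every computed list is contained in the true one, so the algorithm never accepts wrongly.

As long as the lists are correct, an error requires a nonzero polynomial of degree at most $2N$ to vanish at the random point. By the Schwartz–Zippel lemma [16], this has probability at most $2N/2^{5N+3}$. At most $2N^32^N$ coefficients are tested, so the total error probability is at most $4N^42^N/2^{5N+3}\le1/2$. ∎

Theorems 1 and 3 give two descriptions of the limit of polynomial time.

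**Corollary 1.** *Bound the dimension by $d_0\ge3$, the number of variables of dimension at least three at any one vertex by $k_0\ge1$, and the degree of $T$ by $\Delta\ge3$. Each bound may be infinite. The restricted problem is in P if $d_0$ and at least one of $k_0,\Delta$ are finite. Otherwise it is NP-complete.*

*Proof.* If a vertex of $t$ lies in more than $\Delta$ items, there is no unifier. Otherwise $w\le\min(k_0,\Delta)(d_0-2)$, and Theorem 3(a) gives the first statement. If $k_0=\Delta=\infty$, use Theorem 1(a). If $d_0=\infty$, use Theorem 1(b). ∎

**Corollary 2.** *Inputs with $w=O(\log N)$ can be solved in randomized polynomial time, and in deterministic polynomial time if the dimension is bounded. Conversely, let $f(N)$ be computable in time $N^{O(1)}$, with $f(N)/\log N\to\infty$. Under ETH, the problem for dimension at most three and $w\le f(N)$ is not in P.*

*Proof.* The first statement follows from Theorem 3. For the second, apply Construction A, and let $N_0$ be the size of the resulting tree. Find the least $N\ge N_0$ with $f(N)\ge5\nu$. For each $\varepsilon>0$, the number $\lceil2^{\varepsilon\nu}\rceil$ meets both conditions when $\nu$ is large. Hence $N=2^{o(\nu)}$.

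Subdivide an edge at the hub until the tree has $N$ vertices. The proof of Lemma 2 is unaffected. A polynomial-time algorithm would now decide $F$ in time $2^{o(\nu)}$, which contradicts ETH as in Theorem 1. ∎

## 5 An Algorithm Subexponential in the Size of the Term Tree

The excess can be linear in $n$. In this section we perform the tests (T1) and (T2) in time $2^{O(n/\log n)}N^{O(1)}$, whatever the excess is. The method rests on two facts: a packing has few large blocks, and its small blocks are of few kinds.

The *shape* of a set $D\subseteq P_e$ records whether $e$ is a variable or an edge, the label of $e$ if it is an edge, and the multiset of isomorphism types of the rooted term trees $t[p]$ for $p\in D$. Variable labels and the order of ports are ignored. Since $t$ is regular, whether $D\in L(c)$ depends only on its shape. We therefore store shapes in the lists. Equality of shapes is a tree isomorphism test and takes polynomial time.

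The *weight* of $D$ is the total number of vertices of the $t[p]$ with $p\in D$. A shape of weight $j$ can be written as a bracket expression of length $O(j)$ over a fixed alphabet. Hence there is a constant $\gamma\ge2$, depending only on the label alphabets, such that at most $\gamma^j$ nonempty shapes have weight at most $j$. Put
$$\beta=\tfrac13\log_\gamma n,\qquad k=\lfloor n/\beta\rfloor=O(n/\log n).$$
A nonempty shape is *light* if its weight is at most $\beta$, and *heavy* otherwise. Let $\sigma_1,\dots,\sigma_\tau$ be the light shapes that occur in $t$. Then $\tau\le n^{1/3}$.

**Lemma 5.** *The subsets of any $P_e$ have at most $K=(n+1)^\tau2^k=2^{O(n/\log n)}$ shapes. A packing of a set in (T1) or (T2) has at most $k$ heavy blocks.*

*Proof.* If $Z$ is a set in (T1) or (T2), or a set $P_e$, then the term trees $t[p]$ with $p\in Z$ are disjoint. Their total size is at most $n$, so $Z$ contains at most $k$ disjoint heavy sets. This gives the second statement.

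The shape of a subset of $P_e$ is determined by its heavy singletons and by the number of its singletons of each light shape. This gives the first. ∎

Thus only $O(nK)$ tests are needed at each vertex $v$. Color-coding can keep the children of the heavy blocks distinct, but there may be too many light blocks for this. The next lemma reserves disjoint groups of children for the light shapes, so that light blocks need only be counted.

A *reservation* is a tuple $(G_1,\dots,G_\tau)$ of pairwise disjoint sets of children of $v$ such that $|G_i|\le n$ and $\sigma_i\in L(c)$ for all $c\in G_i$. A packing *respects* it if every block of shape $\sigma_i$ is assigned to a child in $G_i$. Heavy blocks may be assigned to any children, including reserved ones.

**Lemma 6.** *In time $(n+1)^{\tau^2}N^{O(1)}$ one can list at most $(n+1)^{\tau^2}$ reservations such that every set with a packing at $v$ has a packing that respects one of them.*

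*Proof.* Number the children of $v$. Let $C_i$ consist of the first $n$ children whose lists contain $\sigma_i$, or of all such children if there are fewer. For every pair $i<j$, cut $C_i\cap C_j$ into an initial segment $I_{ij}$ and the remaining final segment $I_{ji}$. Put
$$G_i=C_i\setminus\bigcup_{j\ne i}I_{ji}.$$
Every child in $C_i\cap C_j$ is removed from $G_i$ or from $G_j$, so this is a reservation. We list the reservations obtained from all choices of cuts. Each cut has at most $n+1$ positions.

Consider a packing. It has fewer than $n$ blocks. If a block of shape $\sigma_i$ is assigned outside $C_i$, then $|C_i|=n$, so the block can be moved to an unused child in $C_i$. Hence there are packings in which, for every $i$, all blocks of shape $\sigma_i$ are assigned within $C_i$.

Among these, choose one that maximizes $\sum i\cdot c$. The sum is over the light blocks, where $\sigma_i$ is the shape of the block and $c$ is the number of its child.

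Let $i<j$. Suppose that $c'<c$ both lie in $C_i\cap C_j$, that $c$ holds a block of shape $\sigma_i$, and that $c'$ holds one of shape $\sigma_j$. Exchanging the two blocks increases the sum by $(j-i)(c-c')>0$, a contradiction. So within $C_i\cap C_j$, all children holding shape $\sigma_i$ precede all those holding shape $\sigma_j$. Place the cut between these two sets. Doing this for every pair gives a listed reservation that the packing respects. ∎

We also need perfect hash families [2, 14]. For a set of at most $N$ elements, one can construct deterministically, in time $2^{O(k)}N^{O(1)}$, a family of colorings with $k$ colors such that every subset of size at most $k$ is colored injectively by some member.

**Theorem 4.** *Over fixed label alphabets, UNIFICATION with unrestricted dimension can be solved deterministically in time $2^{O(n/\log n)}N^{O(1)}$. Under ETH it cannot be solved in time $2^{o(n/\log n)}N^{O(1)}$, even for unlabeled inputs of dimension at most three.*

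*Proof.* The lower bound follows from Theorem 1(a), since $n\le N$.

For the upper bound, it suffices by Lemma 5 to perform one test within the stated time. Let $Z\ne\emptyset$ be the set to be tested, and let $Z_1,\dots,Z_m$ be its nonempty intersections with the sets $P_e$. For each reservation from Lemma 6 and each coloring of the children of $v$ from a perfect hash family, we solve the following reachability problem.

A state consists of an index $a\le m$, the shape $\sigma$ of the part of $Z_a$ that is still to be packed, a set $J$ of colors, and counters $g_1,\dots,g_\tau$ with $0\le g_i\le|G_i|$. Initially $a=1$, $\sigma$ is the shape of $Z_1$, $J$ is empty, and all counters are zero. There are three kinds of moves, each allowed only if the counters stay within their bounds.

1. Remove from $\sigma$ a submultiset that forms a light shape $\sigma_i$, and increase $g_i$ by one.
2. Remove from $\sigma$ a submultiset that forms a heavy shape $\sigma'$. Choose a child $c$ with $\sigma'\in L(c)$ whose color is not in $J$, and add its color to $J$. If $c\in G_i$ for some $i$, increase $g_i$ by one.
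3. If $\sigma$ is empty and $a<m$, increase $a$ by one and let $\sigma$ be the shape of the new $Z_a$.

A state is final if $a=m$ and $\sigma$ is empty.

Suppose that a final state is reachable. The moves describe a partition of each $Z_a$ into blocks. The heavy blocks have distinct children, because these have distinct colors. The final value of $g_i$ is the number of blocks of shape $\sigma_i$ plus the number of children in $G_i$ taken by heavy blocks. Since $g_i\le|G_i|$, the blocks of shape $\sigma_i$ can be assigned to distinct remaining children in $G_i$. The sets $G_i$ are disjoint, so we obtain a packing.

Conversely, suppose that $Z$ has a packing. By Lemma 6 it has one that respects a listed reservation. By Lemma 5, some coloring is injective on the children of its heavy blocks. Process its blocks in the order of the sets $Z_a$. Each increase of $g_i$ corresponds to a different child in $G_i$, so all moves are allowed and a final state is reached.

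There are at most $nK2^k(n+1)^\tau$ states, each with $O(KN)$ moves. There are at most $(n+1)^{\tau^2}=2^{O(n^{2/3}\log n)}$ reservations and $2^{O(k)}N^{O(1)}$ colorings. The product of these bounds is $2^{O(n/\log n)}N^{O(1)}$. ∎

## 6 Concluding Remarks

Unless P = NP, two is the largest dimension in which every regular term tree can be tested against a tree in polynomial time. The result of [12] does extend to logarithmic excess, with randomization when the dimension is unbounded, and under ETH the logarithm cannot be improved. Over fixed alphabets, and again under ETH, the optimal exponent has order $n/\log n$ in every dimension from three upward.

Two questions remain. First, we do not know whether Theorem 3(b) can be derandomized for unbounded dimension. Second, Theorem 2 uses a variable of large dimension, so it does not show that the base 2 is optimal in dimension three. It also relies on the Set Cover Conjecture, which is incompatible with the asymptotic rank conjecture [6]. The other lower bounds in this paper do not depend on it.

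## References

1. T. Akutsu, J. Jansson, R. Li, A. Takasu, and T. Tamura. New and improved algorithms for unordered tree inclusion. *Theoretical Computer Science*, 883:83–98, 2021.
2. N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4):844–856, 1995.
3. I. Bezáková and V. Dani. Allocating indivisible goods. *ACM SIGecom Exchanges*, 5(3):11–18, 2005.
4. A. Björklund. Exact covers via determinants. *Proc. STACS*, pages 95–106, 2010.
5. A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto. Fourier meets Möbius: fast subset convolution. *Proc. STOC*, pages 67–74, 2007.
6. A. Björklund and P. Kaski. The asymptotic rank conjecture and the set cover conjecture are not both true. *Proc. STOC*, 2024.
7. H. L. Bodlaender, J. Nederlof, and T. C. van der Zanden. Subexponential time algorithms for embedding H-minor free graphs. *Proc. ICALP*, 2016.
8. M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, and M. Wahlström. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms*, 12(3), 2016.
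9. G. Gutin, M. Wahlström, and A. Yeo. Rural postman parameterized by the number of components of required edges. *Journal of Computer and System Sciences*, 83(1):121–131, 2017.
10. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.
11. S. Matsushita, T. Shoudai, and Y. Suzuki. Efficient pattern matching in unordered term tree patterns with height constraints. arXiv:2607.01704, 2026.
12. T. Miyahara, T. Shoudai, T. Uchida, T. Kuboyama, K. Takahashi, and H. Ueda. Discovering new knowledge from graph data using inductive logic programming. *Proc. ILP-99, LNAI 1634*, pages 222–233, 1999.
13. T. Miyahara, T. Shoudai, T. Uchida, K. Takahashi, and H. Ueda. Polynomial time matching algorithms for tree-like structured patterns in knowledge discovery. *Proc. PAKDD-2000, LNAI 1805*, pages 5–16, 2000.
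14. M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. *Proc. FOCS*, pages 182–191, 1995.
15. J. Nederlof. Detecting and counting small patterns in planar graphs in subexponential parameterized time. *Proc. STOC*, 2020.
16. J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27(4):701–717, 1980.
17. T. Shoudai, T. Miyahara, T. Uchida, S. Matsumoto, and Y. Suzuki. An efficient pattern matching algorithm for unordered term tree patterns of bounded dimension. *IEICE Transactions on Fundamentals*, E101-A(9):1344–1354, 2018.
18. C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8(1):85–89, 1984.
19. T. Uchida, T. Shoudai, and S. Miyano. Parallel algorithm for refutation tree problem on formal graph systems. *IEICE Transactions on Information and Systems*, E78-D(2):99–112, 1995.
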